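\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\NN}{\mathrm{NN}}
\newcommand{\Lavg}{L^{(\mathrm{avg})}}

\begin{document}

\title{A Short Proof of the Approximation Theorem for\\
RNN-ODE Models with Adaptive Time Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tan, Xie and Cheng proved that a recurrent neural ODE, integrated on an
arbitrary time grid, approximates an input-driven dynamical system with an error
governed by local Lipschitz constants. We give a short, self-contained proof of
their theorem, including its bounds on network size. The networks are obtained
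by rounding the input to a lattice and averaging over one scalar shift. The
trajectory is controlled by capping its error at the radius within which the
local constants are valid. The capped error obeys a linear recursion
unconditionally, so no bootstrap argument is needed. The proof invokes no result
from approximation theory, halves the discretization term, and gives networks
whose depth does not depend on the accuracy.
\end{abstract}

\section{Introduction}

We study how well a recurrent network can reproduce a continuous-time system
whose input is seen only on a {\it non-uniform} time grid. For signals with
brief spikes, Tan, Xie and Cheng \cite{TXC} proposed a recurrent neural ODE
(RNN-ODE) that takes short steps at the spikes and long steps elsewhere. Their
main approximation theorem \cite[Theorem 4.9]{TXC} supports this choice. In its
error bound, each step length is multiplied by a constant that depends only on
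the system near the corresponding piece of the trajectory.

The proof in \cite{TXC} has two parts. The networks are supplied by a general
theorem of Yarotsky \cite{Y17}, which rests on approximating multiplication by
deep networks. The error is then propagated by a bootstrap: the local constants
apply only while the computed state is near the true one, and that nearness is
deduced from the error bound being proved. We simplify both parts.

\begin{itemize}
\item We obtain the networks from one integral over $[0,1]$. Bounding the
integrand gives the accuracy, and evaluating the integral gives the network
(Lemma \ref{lem:net}).

\item We prove the main theorem, with a weaker smallness condition and a smaller
bound, by summing one inequality that holds wherever the computed state lies
(Theorem \ref{thm:main}).

\item We also treat the other two theorems of \cite{TXC}. The continuous-time
bound follows by the same device (Theorem \ref{thm:cts}). The statement on Hawkes
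processes is an orthogonality identity, once a measurability hypothesis is made
explicit (Theorem \ref{thm:hawkes}). Neither is used in the main proof.
\end{itemize}

\subsection{Related Works}

\paragraph{RNN-ODE.}
The model, the local constants and the results reproved here are due to
\cite{TXC}, which builds on the neural ODE of \cite{Chen}. We know of no other
proof of \cite[Theorem 4.9]{TXC}.

\paragraph{ReLU Approximation.}
For Lipschitz functions, two known constructions could replace \cite{Y17}. One
takes a maximum of cones for each output coordinate, and computes it by a network
whose depth grows with the accuracy \cite{BJK,JR}. The other interpolates
linearly on a triangulation and has fixed depth \cite[Proposition 1]{Y18}; see
also \cite{HK,RBPB}. The closest work is \cite{Y18}: our network computes exactly
its interpolant, and the size bound in Lemma \ref{lem:net} is known from there.
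What we shorten is the verification. In \cite{Y18} one triangulates the space,
identifies the nodal basis function on the simplices around a vertex, and bounds
the gradient of the interpolant. We replace these steps by computing the length
of an interval. The averaging formula that allows this is the classical threshold
formula for the Lov\'asz extension \cite{Lov}, applied in each lattice cell.

\paragraph{Error of the Euler Scheme.}
Bounding the error of one step and accumulating it with an integrating factor is
the textbook analysis of Euler's method \cite{HNW}, and our one-step estimate is
a condensed form of the one in \cite{TXC}. Truncating a distance is also a
standard device. Its use here is to remove the bootstrap in discrete time and the
exit-time argument in continuous time.

\section{Problem Setup}

\subsection{Target System and RNN-ODE Model}

Let $\|\cdot\|$ be the Euclidean norm, and put $r=0.1$, $H=[-1.1,1.1]^{d_h}$ and
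$X=[-1,1]^D$. An input $x$ drives a hidden state $h$ and an output $y$ through
\[
h'(t)=f(h(t),x(t)),\qquad y(t)=g(h(t)),\qquad h(0)=h_0,\qquad t\in[0,T].
\]
The hypotheses are those of \cite[Assumption 4.4]{TXC}.

\begin{assumption}\label{ass}
The input $x:[0,T]\to X$ is Lipschitz, and $h$ takes values in $[-1,1]^{d_h}$.
The map $f:H\times X\to\R^{d_h}$ is Lipschitz in its two arguments, with
constants $L^{f,h}$ and $L^{f,x}$. The map $g:H\to[-1,1]^{D'}$ is Lipschitz with
constant $L_g$.
\end{assumption}

Set $C_f=\max\{L^{f,h},L^{f,x},\sup\|f\|\}$ and $C_g=\max\{L_g,\sup\|g\|\}$.
Networks are feedforward, with activation $a_+=\max\{a,0\}$. As in \cite{Y17},
their parameters are the weights of the connections present and the biases. We
consider networks $f_\theta,g_\phi$ with
\begin{equation}\label{eq:approx}
\max_{H\times X}\|f-f_\theta\|<\epsilon_f,\qquad
\max_{H}\|g-g_\phi\|<\epsilon_g .
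\end{equation}
Given a grid $0=t_0<t_1<\dots<t_N\le T$ with steps $\Delta t_i=t_i-t_{i-1}$, the
model computes
\begin{equation}\label{eq:euler}
\hat h_0=h_0,\qquad
\hat h_i=\hat h_{i-1}+\Delta t_i\,f_\theta(\hat h_{i-1},x(t_{i-1})),\qquad
\hat y_i=g_\phi(\hat h_i).
\end{equation}

\subsection{Local Constants}

Write $I_i=[t_{i-1},t_i]$. Let $B_i^h\subset H$ be the $r$-neighborhood of
$h(I_i)$, and let $B_i^x$ be the $r$-neighborhood of $x(I_i)$ within $X$. On
$B_i^h\times B_i^x$, let $L_i^{f,h}$ and $L_i^{f,x}$ be the Lipschitz constants of
$f$ in its two arguments, and let $M_i^f$ be the supremum of $\|f\|$. Let $L_i^x$
be the Lipschitz constant of $x$ on $I_i$. Finally, put
\[
\mu_i=L_i^{f,h}M_i^f+L_i^{f,x}L_i^x,\qquad
A_i=\sum_{j=1}^{i}L_j^{f,h}\Delta t_j .
\]

\section{Method}

\subsection{Rounding with a Common Shift}

To approximate a function $v$ on $[0,1]^d$, one can round its argument to a
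lattice of spacing $1/n$. The result is accurate but discontinuous. We therefore
shift all coordinates by the {\it same} amount before rounding, and average:
\begin{equation}\label{eq:round}
V(z)=\int_0^1 v\Big(\frac{\lfloor nz+s\mathbf 1\rfloor}{n}\Big)\,ds .
\end{equation}
Here $\mathbf 1=(1,\dots,1)$ and the floor acts on each coordinate. Independent
shifts would give each lattice point a product of $d$ weights, which a ReLU
network can only approximate. A common shift gives it the length of an
intersection of intervals, which a ReLU network computes exactly.

\subsection{Capping the Error}

In place of the hidden-state error $e$ we estimate $u=\min\{e,r\}$. When $u<r$,
the local constants apply. When $u=r$, it cannot increase. The usual growth
inequality therefore holds for $u$ in both cases. The smallness hypothesis is
needed only at the end, to conclude that $u<r$ and hence $e=u$.

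\section{Theory}

Section \ref{sec:events} concerns event data, and Section \ref{sec:approx}
contains the main theorem. The two are independent. Complete proofs are in
Appendix \ref{app}.

\subsection{Intensity Estimation for Event Data}\label{sec:events}

Take a point process, such as a Hawkes process, with filtration $(\mathcal F_t)$
and conditional intensity $\lambda^*$. Let $\Delta t=T/M$. Let $x_m$ be the
number of events in $((m-1)\Delta t,m\Delta t]$, assumed square integrable, and
let $\tilde\lambda_m$ be the average of $\lambda^*$ over this bin. Let
$\mathcal G_m$ be generated by $x_{m-q},\dots,x_{m-1}$, where counts with
non-positive index form an initial buffer. Fix $\sigma$-fields
$\mathcal G_m\subset\mathcal H_m\subset\mathcal F_{(m-1)\Delta t}$. A
{\it predictor} is a sequence $F=(F_m)_{m=1}^M$ of square-integrable variables
with $F_m$ measurable for $\mathcal H_m$. Its loss is
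\[
\Psi(F)=\sum_{m=1}^M\E\big[(x_m-F_m\Delta t)^2\mid\mathcal G_m\big].
\]

\begin{theorem}\label{thm:hawkes}
Put $\bar\lambda_m=\E[\tilde\lambda_m\mid\mathcal H_m]$. Let $\mathcal C$ be a
class of predictors, and let $F^*\in\mathcal C$ satisfy $\Psi(F^*)\le\Psi(F)$
a.s.\ for each $F\in\mathcal C$. If $\bar\lambda\in\mathcal C$, then
$F^*=\bar\lambda$ a.s. In particular, if $\tilde\lambda\in\mathcal C$, then
$F^*=\tilde\lambda$ a.s.
\end{theorem}

\begin{remark}[Measurability]
The last assertion is \cite[Theorem 4.2]{TXC}, with its richness hypothesis read
as $\tilde\lambda\in\mathcal C$. That $F_m$ uses only the past is implicit in the
proof there. Under self-excitation, $\tilde\lambda_m$ generally depends on events
inside the $m$-th bin, so no predictor equals it. The assertion about
$\bar\lambda$ is then the one that applies.
\end{remark}

\subsection{Approximation Analysis}\label{sec:approx}

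\paragraph{Construction of the networks.}
The implied constants below depend only on $d_h$, $D$ and $D'$.

\begin{lemma}\label{lem:net}
Under Assumption \ref{ass}, for all $\epsilon_f,\epsilon_g>0$ there are networks
$f_\theta,g_\phi$ satisfying \eqref{eq:approx}, with $O(1)$ layers and with
$O((1+C_f/\epsilon_f)^{d_h+D})$ and $O((1+C_g/\epsilon_g)^{d_h})$ parameters,
respectively.
\end{lemma}

\begin{remark}[Network size]\label{rmk:size}
With $\ell=\ln(C_f/\epsilon_f)+\ln d_h+1$, the bounds for $f_\theta$ in
\cite[Lemma 4.5]{TXC} are $O(\ell)$ layers and $O((C_f/\epsilon_f)^{d_h+D}\ell)$
parameters. If $\epsilon_f\le C_f$, then $\ell\ge1$ and Lemma \ref{lem:net} gives
both bounds without the factor $\ell$. If $\epsilon_f>C_f$, the zero network
suffices. The same holds for $g_\phi$.
\end{remark}

\paragraph{The continuous-time model.}
Let $h_\NN$ solve $h_\NN'=f_\theta(h_\NN,x)$ with $h_\NN(0)=h_0$, and put
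$y_\NN=g_\phi(h_\NN)$. The solution exists on $[0,T]$ because a ReLU network is
globally Lipschitz.

\begin{theorem}\label{thm:cts}
Let Assumption \ref{ass} and \eqref{eq:approx} hold. Let $\Lavg$ be any number
such that $A_N\le\Lavg T$ for some grid with $t_N=T$. If
$Te^{\Lavg T}\epsilon_f<0.1$, then
\[
\max_{t\in[0,T]}\|y(t)-y_\NN(t)\|<\epsilon_g+L_gTe^{\Lavg T}\epsilon_f .
\]
\end{theorem}

\begin{remark}[Slow and fast regions]
Suppose the intervals $I_i$ are grouped into regions $\mathcal D_1$ and
$\mathcal D_2$, on which $L_i^{f,h}$ is at most $L_{\rm low}$ and $L_{\rm high}$,
respectively. The choice
$\Lavg=(L_{\rm low}|\mathcal D_1|+L_{\rm high}|\mathcal D_2|)/T$ gives
\cite[Theorem 4.6]{TXC}.
\end{remark}

\paragraph{The model on a time grid.}
We now state the main theorem.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold, fix any grid, and let $f_\theta,g_\phi$ be any maps
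satisfying \eqref{eq:approx}, for instance the networks of Lemma \ref{lem:net}.
If
\[
\mathcal E:=\sum_{j=1}^N e^{A_N-A_j}
\Big(\epsilon_f\Delta t_j+\tfrac12\mu_j\Delta t_j^2\Big)<0.1,
\]
then the outputs of \eqref{eq:euler} satisfy
\[
\max_i\|y(t_i)-\hat y_i\|<\epsilon_g+L_g\,\mathcal E .
\]
\end{theorem}

\begin{remark}[The original statement]
Since $A_j\ge0$ and $\sum_j\Delta t_j\le T$,
\[
\mathcal E\le T\exp\Big(\sum_{i=1}^N L_i^{f,h}\Delta t_i\Big)
\Big(\epsilon_f+\tfrac12\max_j\mu_j\Delta t_j\Big).
\]
In \cite[Theorem 4.9]{TXC}, the right-hand side without the factor $\frac12$
takes the place of $\mathcal E$ in both the hypothesis and the conclusion. That
theorem therefore follows in full, with its network sizes given by
Remark \ref{rmk:size}.
\end{remark}

\begin{remark}[Sharpness of the factor $\frac12$]
Take $d_h=D=D'=T=1$, $x(t)=t$, $h_0=0$ and $f(\eta,\xi)=\xi$. Let $f_\theta=f-c$
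with $0<c<\epsilon_f$, and let $g=g_\phi$ clip its argument to $[-1,1]$. Then
$A_N=0$ and $\mu_j=L_g=1$. If $\mathcal E<0.1$, the output error at $t_N$ equals
$ct_N+\frac12\sum_j\Delta t_j^2$, which tends to $\mathcal E$ as
$c\uparrow\epsilon_f$.
\end{remark}

\section{Discussion}

The approximation theorem of \cite{TXC} reduces to two elementary facts: the
identity \eqref{eq:network} below, which exhibits an average of rounded values as
a network, and the recursion \eqref{eq:rec} for the capped error. The first needs
no approximate multiplication, no triangulation and no separate treatment of the
output coordinates. The second needs no information about where earlier iterates
lie. As in \cite{TXC}, the result concerns the existence of accurate networks and
says nothing about training, and the number of parameters is exponential in
$d_h+D$.

\appendix
\renewcommand{\theequation}{A\arabic{equation}}
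\setcounter{equation}{0}

\section{Proofs}\label{app}

\subsection{Proofs in Section \ref{sec:events}}

\begin{proof}[Proof of Theorem \ref{thm:hawkes}]
By the definition of the intensity, $x_m-\tilde\lambda_m\Delta t$ has mean zero
given $\mathcal F_{(m-1)\Delta t}$. Hence
$\E[x_m\mid\mathcal H_m]=\bar\lambda_m\Delta t$. Expand the square around this
value. The cross term has mean zero given $\mathcal H_m$, so every predictor
satisfies
\[
\Psi(F)=\Psi(\bar\lambda)+\Delta t^2\sum_{m=1}^M
\E\big[(F_m-\bar\lambda_m)^2\mid\mathcal G_m\big].
\]
This gives the first assertion. If $\tilde\lambda\in\mathcal C$, then
$\tilde\lambda_m$ is $\mathcal H_m$-measurable, so $\bar\lambda=\tilde\lambda$.
\end{proof}

\subsection{Proofs in Section \ref{sec:approx}}

\begin{proof}[Proof of Lemma \ref{lem:net}]
Let $v:[0,1]^d\to\R^k$ satisfy $\|v(z)-v(z')\|\le K\|z-z'\|_\infty$. Given
$\epsilon>0$, put $n=\lfloor K/\epsilon\rfloor+1$ and define $V$ by
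\eqref{eq:round}. For $z\in[0,1]^d$ and $s\in[0,1)$, the point
$\lfloor nz+s\mathbf 1\rfloor$ lies in $\{0,\dots,n\}^d$ and is within $1$ of $nz$
in each coordinate. Hence $\|V(z)-v(z)\|\le K/n<\epsilon$.

Fix a lattice point $p$ and put $w=nz-p$. Then $\lfloor nz+s\mathbf 1\rfloor=p$
exactly when $-w_j\le s<1-w_j$ for all $j$. The $s\in[0,1)$ with this property
form an interval, possibly empty, of length
\[
\psi(w)=\big(1-\max\{0,w_1,\dots,w_d\}+\min\{0,w_1,\dots,w_d\}\big)_+ .
\]
Therefore
\begin{equation}\label{eq:network}
V(z)=\sum_{p\in\{0,\dots,n\}^d}v(p/n)\,\psi(nz-p).
\end{equation}
Since $\max\{a,b\}=a+(b-a)_+$, $\min\{a,b\}=a-(a-b)_+$ and $a=a_+-(-a)_+$, the
function $\psi$ is a ReLU network depending only on $d$. So \eqref{eq:network}
consists of $(n+1)^d$ parallel copies of one network, followed by a linear output
layer. It has $O_d(1)$ layers and $O_{d,k}((1+K/\epsilon)^d)$ parameters.

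Apply this to $f$ and to $g$, after rescaling their domains to unit cubes by
affine maps that are absorbed in the first layer. One may take
$K=2.2(\sqrt{d_h}+\sqrt D)\,C_f$ and $K=2.2\sqrt{d_h}\,C_g$, respectively.
\end{proof}

Both theorems pass from the state to the output in the same way. If
$\|h(t)-\eta\|<r$, then $\eta\in H$, so by \eqref{eq:approx}
\begin{equation}\label{eq:out}
\|y(t)-g_\phi(\eta)\|\le\max_H\|g-g_\phi\|+\|g(h(t))-g(\eta)\|
<\epsilon_g+L_g\|h(t)-\eta\|.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:cts}]
The function $u=\min\{\|h-h_\NN\|,r\}$ is Lipschitz, and $u(0)=0$. Let $t$ be an
interior point of $I_i$ at which $u$ is differentiable. If $u(t)<r$, then
$h_\NN(t)\in B_i^h$, and
\[
u'(t)\le\|f(h(t),x(t))-f_\theta(h_\NN(t),x(t))\|\le L_i^{f,h}u(t)+\epsilon_f .
\]
If $u(t)=r$, then $u$ is maximal at $t$, so $u'(t)=0$ and the same upper bound
holds. Let $A(t)$ interpolate the values $A(t_i)=A_i$ linearly. Then
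$(e^{-A}u)'\le\epsilon_f$ almost everywhere, so
$u\le Te^{\Lavg T}\epsilon_f<r$. Thus $u=\|h-h_\NN\|$, and \eqref{eq:out} gives
the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $u_i=\min\{\|h(t_i)-\hat h_i\|,r\}$ and
$b_i=\epsilon_f\Delta t_i+\frac12\mu_i\Delta t_i^2$. We claim that
\begin{equation}\label{eq:rec}
u_i\le(1+L_i^{f,h}\Delta t_i)\,u_{i-1}+b_i,\qquad i=1,\dots,N.
\end{equation}
If $u_{i-1}=r$, this holds because $u_i\le r$. Otherwise
$\|h(t_{i-1})-\hat h_{i-1}\|=u_{i-1}<r$, so $\hat h_{i-1}\in B_i^h$. Since
$\|h'\|\le M_i^f$ on $I_i$, every $s\in I_i$ satisfies
\begin{align*}
\|h'(s)-f_\theta(\hat h_{i-1},x(t_{i-1}))\|
&\le L_i^{f,h}\|h(s)-\hat h_{i-1}\|+L_i^{f,x}\|x(s)-x(t_{i-1})\|+\epsilon_f\\
&\le L_i^{f,h}u_{i-1}+\mu_i(s-t_{i-1})+\epsilon_f .
\end{align*}
By \eqref{eq:euler}, the vector on the left integrates over $I_i$ to
$(h(t_i)-\hat h_i)-(h(t_{i-1})-\hat h_{i-1})$. This proves \eqref{eq:rec}.

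As $1+a\le e^a$, \eqref{eq:rec} gives
$e^{-A_i}u_i-e^{-A_{i-1}}u_{i-1}\le e^{-A_i}b_i$. Summing from $u_0=0$ yields
\[
u_i\le\sum_{j=1}^i e^{A_i-A_j}b_j\le\mathcal E<r .
\]
Thus $\|h(t_i)-\hat h_i\|=u_i\le\mathcal E$, and \eqref{eq:out} gives the result.
\end{proof}

\end{document}
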